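# Opportunistic Approachability at Blackwell's Rate and the Exact Price of Long Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An opportunistic approachability strategy approaches the convex hull of a target set against every opponent. It approaches a smaller set when the opponent's empirical frequencies, computed over blocks of an unknown partition, stay near an unknown convex set. Bernstein, Mannor, and Shimkin (2014) obtained such a strategy from slowly varying calibrated forecasts, for blocks whose length at time $n$ grows like a power of $n$ below $1/2$. We determine exactly which block lengths are compatible with which worst-case rates. For regular sublinear functions $K$ and $\varphi$, every finite game admits a strategy that is opportunistic for blocks of length $O(K(n))$ and has worst-case rate $O(\varphi(n)/n)$ if and only if $\sqrt n=O(\varphi(n))$ and $K(n)=o(\varphi(n))$. In particular, the earlier guarantee can be had together with Blackwell's bound $(1+o(1))\rho/\sqrt n$, where $\rho$ is the span of the rewards.

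*Keywords:* Blackwell's approachability; opportunistic strategies; convergence rates; constrained regret minimization

## 1. Introduction.

In the approachability problem of Blackwell [4], an agent plays a repeated game with vector rewards and tries to steer the average reward to a set $S$. Suppose that every mixed action $q$ of the opponent has a response whose expected reward $r^*(q)$ lies in $S$. Then $\operatorname{conv}(S)$ can be approached at the rate $\rho/\sqrt n$.

Bernstein et al. [3] asked for more. If the opponent's empirical frequencies over successive blocks of time stay near a convex set $Q$, the average reward should approach the convex image of $Q$ under $r^*$. The agent knows neither $Q$ nor the blocks. Their main result, Theorem 5, achieves this by responding to slowly varying calibrated forecasts. The strategy inherits the rate of the forecaster, so Blackwell's bound is given up. Some loss is unavoidable when the blocks are long.

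**Example 1.** Let both players have actions $\{0,1\}$, let $r(a,z)=(a-z,|a-z|)$, and let the response to $q$ be $q$ itself. Then $r^*(q)=(0,2q(1-q))$, and we take $S=\{0\}\times[0,1/2]$. Suppose that the opponent alternates runs of $\tau$ zeros and $\tau$ ones. An opportunistic agent must approach $r^*(1/2)$, and so must mismatch the opponent half of the time. During a run, all mismatches push the first coordinate in the same direction. Hence $n$ times the distance to $S$ must repeatedly reach order $\tau$.

On the other side, treating each block as one stage of an auxiliary game leads to a cumulative error of order $\tau\sqrt{n/\tau}=\sqrt{n\tau}$. This exceeds Blackwell's $\sqrt n$ as soon as the blocks are unbounded. We show that the correct order is $\sqrt n+\tau$, with $\tau$ multiplied by a factor that must diverge but may do so arbitrarily slowly.

Our contributions are as follows.

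- We characterize the pairs of block lengths and worst-case rates that are achievable in every finite game (Theorem 1).
- We give a strategy with a pathwise bound that holds simultaneously for all restriction sets and all admissible partitions (Theorem 2). On the partitions covered by the forecaster of Bernstein et al. [3], it retains their conclusion and restores Blackwell's bound, including the leading constant.
- We exhibit one fixed game, with a two-point target set, in which the diverging factor is necessary (Theorem 3).

Several earlier works are close to this one. The response-based strategy of Bernstein and Shimkin [2] attains Blackwell's rate but carries no opportunistic guarantee. Mannor et al. [8] track the responses to block averages at the rate $n^{-1/4}$. We use their blockwise benchmark. The qualitative extension to long blocks is within reach of their method, and our contribution concerns its cost.

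Marinov et al. [10] obtain opportunistic rates of $n^{-1/4}$ efficiently, $n^{-1/3}$ inefficiently, and $n^{-1/2}$ for scalar rewards or opponents of dimension at most two. They restrict individual actions rather than block averages. Their rates are to the image of $Q$ itself, whereas ours are to the image of any fixed neighborhood of $Q$, so neither result contains the other. Bounds of the form $\sqrt{n\tau}$ appear in Zhang et al. [16] for approachability against a known family of blocks, and in Liakopoulos et al. [7] for the constraint violation incurred when competing with a fixed action that is feasible on every window. We know of no earlier opportunistic strategy that keeps Blackwell's rate in general games with unbounded blocks.

Section 2 reviews the model, and §3 states the characterization. Section 4 presents and analyzes the strategy. Section 5 proves the converse. Section 6 treats constrained regret minimization, and §7 concludes. Two geometric lemmas are proved in the appendices.

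## 2. Review of the opportunistic approachability problem.

The agent and the opponent have finite action sets $\mathcal A$ and $\mathcal Z$. The reward $r:\mathcal A\times\mathcal Z\to\mathbb R^\ell$ is extended bilinearly to mixed actions. Its span is $\rho=\max\|r(a,z)-r(a',z')\|$, which we assume positive. Norms and distances $d(\cdot,\cdot)$ are Euclidean.

At stage $t$ the players use mixed actions $p_t$ and $q_t$, and the agent observes the opponent's pure action $z_t$. Following Bernstein et al. [3], we work with
$$\bar r_n=\frac1n\sum_{t=1}^n r(p_t,z_t).$$
The realized average differs from $\bar r_n$ by an average of bounded martingale differences.

A *response function* for a closed set $S$ is a map $p^*:\Delta(\mathcal Z)\to\Delta(\mathcal A)$ such that $r^*(q):=r(p^*(q),q)\in S$ for all $q$. It is *regular* if it is piecewise continuous. For nonempty $Q\subseteq\Delta(\mathcal Z)$, put
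$$R_\epsilon(Q)=\overline{\operatorname{conv}}\{r^*(q):d(q,Q)\le\epsilon\},\qquad R^+(Q)=\bigcap_{\epsilon>0}R_\epsilon(Q).$$
This is the closed convex image of Bernstein et al. [3], with the hulls taken closed as in Principato and Stoltz [12]. The sets $R_\epsilon(Q)$ are compact and nested. Therefore a sequence approaches $R^+(Q)$ if and only if it approaches every $R_\epsilon(Q)$.

A *partition* $\{\tau_m\}$ divides time into consecutive blocks. Block $m$ has length $\tau_m$, ends at time $n_m$, and has empirical distribution $\hat q_m$ of the opponent's actions.

**Definition 1 (Restricted play and opportunism).** Let $Q$ be convex. The play is *empirically $Q$-restricted* with respect to $\{\tau_m\}$ if
$$\frac1{n_M}\sum_{m\le M}\tau_m\,d(\hat q_m,Q)\to0.$$
It is *statistically $Q$-restricted* if $n^{-1}\sum_{t\le n}d(q_t,Q)\to0$. A strategy is *empirically* (respectively, *statistically*) *opportunistic* if, for every convex $Q$ and every strategy of the opponent, $d(\bar r_n,R^+(Q))\to0$ almost surely on the event that the play is so restricted.

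Theorem 5 of Bernstein et al. [3] concerns calibrated forecasters whose successive distributions differ by $O(n^{-\xi})$ in total variation. It gives empirical opportunism for bounded blocks, and for blocks growing like $m^\nu$ with $\nu/(\nu+1)<\xi$. The forecaster constructed there has $\xi=1/2$, which allows $\nu<1$.

## 3. Block lengths and worst-case rates.

We measure both quantities as functions of elapsed time.

**Definition 2 (Gauges).** A *gauge* is a nondecreasing function $f:\mathbb N\to(0,\infty)$ such that $f(n)/n$ is nonincreasing and tends to zero. Let $K$ and $\varphi$ be gauges.

(i) A partition is *$K$-bounded* if $\tau_m\le CK(n_m)$ for some $C$ and all $m$.

(ii) A strategy is *$K$-opportunistic* if it is empirically opportunistic with respect to every $K$-bounded partition.

(iii) A strategy has *worst-case error $O(\varphi)$* if $\mathbb E[n\,d(\bar r_n,\operatorname{conv}S)]=O(\varphi(n))$, uniformly over the opponent's strategies.

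Every gauge satisfies $f(2n)\le2f(n)$.

**Theorem 1.** *For gauges $K$ and $\varphi$, the following are equivalent.*

*(a) For every finite game, target set, and regular response function, there is a $K$-opportunistic strategy with worst-case error $O(\varphi)$.*

*(b) $\sqrt n=O(\varphi(n))$ and $K(n)=o(\varphi(n))$.*

We prove that (b) implies (a) in §4, in a stronger form, and the converse in §5.

**Example 2.** If $\tau_m$ is of order $m^\nu$, then it is of order $n_m^{\nu/(\nu+1)}$. The choice $K(n)=\sqrt n/(2+\log n)$ and $\varphi(n)=\sqrt n$ thus covers bounded blocks and all $\nu<1$ with one strategy, at the rate $n^{-1/2}$. For $K(n)=n^{\nu/(\nu+1)}$ with $\nu\ge1$, the achievable rates are exactly $n^{-1/(\nu+1)}$ times a diverging factor. The choice $K(n)=n/(1+\log n)$ covers all $\nu$ at once.

## 4. Approachability using reserves.

Throughout this section, condition (b) holds and $p^*$ is an arbitrary response function.

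Our strategy lets its forecasts move as fast as Blackwell's bound requires, and responds to them with a modified response function. It keeps a bounded reserve vector for each small cell of forecasts. The modified responses are chosen so that, over each period, the difference between the reward they predict and a reward appropriate to the average forecast can be absorbed into the reserves. These differences then telescope.

### 4.1. Reserve sets.

For a matrix $A$, let $\operatorname{val}(A)=\min_p\max_q p^\top Aq$, with $p$ and $q$ ranging over probability vectors. A function is *sublinear* if it is convex and positively homogeneous. We need the following auxiliary fact, for which Appendix A gives a direct proof.

**Lemma 1.** *On matrices of any fixed size, $\operatorname{val}=\chi-\psi$ for two real-valued sublinear functions $\chi$ and $\psi$.*

A *cell* is a subset of $\Delta(\mathcal Z)$ that is the convex hull of $|\mathcal Z|$ points. Sums of sets are Minkowski sums.

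**Lemma 2.** *There is a constant $\kappa$, depending only on the game, such that each cell $B$ has nonempty compact convex sets $U_B,G_B\subset\mathbb R^\ell$, with $\operatorname{diam}U_B\le\kappa$, satisfying the following.*

*(i) For all $y\in B$ and $u\in U_B$, there is $p\in\Delta(\mathcal A)$ with $r(p,y)+u\in G_B$.*

*(ii) For finitely many cells and weights $w_B\ge0$ summing to one,*
$$\sum_Bw_BG_B\ \subseteq\ \overline{\operatorname{conv}}\;r^*\Big(\sum_Bw_BB\Big)+\sum_Bw_BU_B.$$

*Proof.* Let $b_1,\dots,b_{|\mathcal Z|}$ generate $B$. For $\lambda\in\mathbb R^\ell$, let $A_B(\lambda)$ be the matrix with entries $\langle\lambda,r(a,b_i)\rangle$. By the minimax theorem,
$$v_B(\lambda):=\operatorname{val}A_B(\lambda)=\max_{y\in B}\min_p\langle\lambda,r(p,y)\rangle .$$
The functions $\psi\circ A_B$ and $\chi\circ A_B$ are finite and sublinear. They are therefore the support functions $h_{U_B}$ and $h_{G_B}$ of nonempty compact convex sets, and
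$$h_{G_B}=v_B+h_{U_B}.\tag{1}$$
The entries of $A_B(\lambda)$ are at most $\|\lambda\|\max\|r(a,z)\|$ in absolute value. So all the sets $U_B$ lie in one ball, which gives $\kappa$.

If (i) fails, then $G_B$ can be strictly separated from the compact convex set $\{r(p,y)+u:p\in\Delta(\mathcal A)\}$. For some $\lambda$,
$$h_{G_B}(\lambda)<\min_p\langle\lambda,r(p,y)\rangle+\langle\lambda,u\rangle\le v_B(\lambda)+h_{U_B}(\lambda),$$
contrary to (1).

For (ii), fix $\lambda$. Let $y_B\in B$ attain the maximum in $v_B(\lambda)$, and put $y=\sum_Bw_By_B$. Then
$$\sum_Bw_Bv_B(\lambda)\le\sum_Bw_B\langle\lambda,r(p^*(y),y_B)\rangle=\langle\lambda,r^*(y)\rangle .$$
By (1), the support function of the left side of (ii) is at most that of the right side. Both sides are compact and convex. □

### 4.2. The reserve algorithm.

**Schedule.** Rescale $\varphi$ so that $\varphi\ge1$, and let
$$\Lambda(n)=\sqrt{\varphi(n)\max\{K(n),n^{1/4}\}}.$$
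This function is nondecreasing, and
$$\max\{K(n),n^{1/4}\}=o(\Lambda(n)),\qquad \Lambda(n)=o(\varphi(n)).\tag{2}$$
The agent divides time into *periods*, which are unrelated to the opponent's blocks. Put $t_0=0$. The length $L_k$ of period $k$ is the largest power of two not exceeding $\Lambda(t_{k-1}+1)$, and the period ends at $t_k=t_{k-1}+L_k$. Note that $t_k/t_{k-1}\to1$.

*Epoch $j$* consists of the periods of length $2^j$. Empty epochs are ignored. If $s_j$ is the first stage of epoch $j$, then $2^j/\varphi(s_j)\to0$ by (2). Let $N(\delta)$ be the least number of cells of diameter at most $\delta$ that cover $\Delta(\mathcal Z)$. Choose a nonincreasing sequence $\delta_j\to0$ that decreases so slowly that
$$2^jN(\delta_j)=o(\varphi(s_j)).\tag{3}$$
At the start of epoch $j$, fix such a cover by $N(\delta_j)$ cells. Assign to each $y\in\Delta(\mathcal Z)$ a cell $B(y)$ containing it, and choose arbitrary reserves $u_B\in U_B$.

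**Test variables.** The algorithm maintains a vector $e_t\in\mathbb R^\ell$, with $e_0=0$. It also maintains numbers $W_{k,z,\sigma}$ for $k\ge1$, $z\in\mathcal Z$ and $\sigma=\pm1$. Each starts at $1/(4|\mathcal Z|k^2)$ and changes only during period $k$.

**Play in period $k$.**

1. Using Lemma 2(i), choose for each $y$ a mixed action $\pi_k(y)$ with
$$r(\pi_k(y),y)+u_{B(y)}\in G_{B(y)}.$$

2. At each stage $t$ of the period, write $D_k(y,z')=r(\pi_k(y),z')-r(\pi_k(y),y)$ and, with the current values of the $W_{k,z,\sigma}$,
$$f_t(y,z')=\frac2{\rho^2}\langle e_{t-1},D_k(y,z')\rangle+\sum_{z,\sigma}W_{k,z,\sigma}\frac{\sigma(\mathbb I\{z'=z\}-y(z))}{2\sqrt{L_k}}.$$
Choose a finitely supported distribution $\eta_t$ on $\Delta(\mathcal Z)$ such that
$$\sum_y\eta_t(y)f_t(y,z')\le2^{-t}\quad\text{for all }z'\in\mathcal Z.\tag{4}$$
Let $\bar y_t$ be its mean. Play $p_t=\sum_y\eta_t(y)\pi_k(y)$. After observing $z_t$, set $e_t=e_{t-1}+\sum_y\eta_t(y)D_k(y,z_t)$, and multiply $W_{k,z,\sigma}$ by
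$$1+\frac{\sigma(\mathbb I\{z_t=z\}-\bar y_t(z))}{2\sqrt{L_k}}.$$

3. At the end of the period, with $t$ ranging over its stages, put
$$w_B=\frac1{L_k}\sum_t\eta_t\{y:B(y)=B\},\qquad X_k=\frac1{L_k}\sum_t\sum_y\eta_t(y)\,r(\pi_k(y),y).$$
By Step 1 and convexity, $X_k+\sum_Bw_Bu_B\in\sum_Bw_BG_B$. Let $Y_k=\sum_Bw_BB$. Using Lemma 2(ii), choose $c_k\in\overline{\operatorname{conv}}\,r^*(Y_k)$ and $u'_B\in U_B$ with
$$X_k+\sum_Bw_Bu_B=c_k+\sum_Bw_Bu'_B.\tag{5}$$
Replace each $u_B$ by $(1-w_B)u_B+w_Bu'_B$, which again lies in $U_B$.

Step 2 is an instance of defensive forecasting, or forecast hedging (Vovk et al. [14], Foster and Hart [5]). To see that (4) is feasible, write $f_t(y,z')=\langle F_t(y),\mathbf 1(z')-y\rangle$, where $\mathbf 1(z')$ is the point mass at $z'$ and $F_t$ is bounded. Restrict $y$ to a sufficiently fine finite grid. Against any distribution $q$ of $z'$, the grid point nearest to $q$ has expected payoff at most $2^{-t}$. The minimax theorem for finite games then gives $\eta_t$.

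### 4.3. Approachability results.

The first result holds for every sequence of actions. Let $\hat z_k$ be the empirical distribution of the opponent's actions in period $k$.

**Proposition 1.** *There is a deterministic sequence $\epsilon_k\to0$ such that, for every sequence of the opponent's actions, $c_k\in R_{\epsilon_k}(\{\hat z_k\})$. Moreover, if period $k$ lies in epoch $j$, then*
$$\Big\|\sum_{t\le t_k}r(p_t,z_t)-\sum_{i\le k}L_ic_i\Big\|\le\rho\sqrt{t_k+2}+2\kappa\,2^jN(\delta_j).\tag{6}$$

**Theorem 2.** *There is a deterministic sequence $E_n=o(\varphi(n))$ with the following property. For all $\epsilon,C>0$ there is $n_0$ such that the reserve algorithm satisfies*
$$d(\bar r_n,R_\epsilon(Q))\le\frac{\rho}{\sqrt n}+\frac{E_n}{n}+\frac{2\rho}{\epsilon n}\sum_{m:\,n_m\le n}\tau_m\,d(\hat q_m,Q)\tag{7}$$
*for all $n\ge n_0$, all sequences of the opponent's actions, all nonempty convex sets $Q$, and all partitions with $\tau_m\le CK(n_m)$.*

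**Corollary 1.** *The reserve algorithm is $K$-opportunistic and statistically opportunistic. Uniformly over all sequences of actions,*
$$n\,d(\bar r_n,\operatorname{conv}S)\le\rho\sqrt n+o(\varphi(n)).$$
*In particular, if $K(n)=o(\sqrt n)$ and $\varphi(n)=\sqrt n$, the distance to $\operatorname{conv}S$ is at most $(1+o(1))\rho/\sqrt n$. The same bound then holds for the distance to each $R_\epsilon(Q)$ whenever all block frequencies of some $K$-bounded partition lie in the convex set $Q$.*

### 4.4. Proofs.

*Proof of Proposition 1.* Let $\Phi_t$ be $\|e_t\|^2/\rho^2$ plus the sum of all the numbers $W_{k,z,\sigma}$ after stage $t$. These numbers are positive, and $\Phi_0=\sum_k1/(2k^2)<1$. Since $\|e_t-e_{t-1}\|\le\rho$, (4) gives
$$\Phi_t-\Phi_{t-1}\le1+\sum_y\eta_t(y)f_t(y,z_t)\le1+2^{-t}.$$
Thus $\Phi_t\le t+2$, and in particular $\|e_t\|\le\rho\sqrt{t+2}$.

Let $\hat y_k$ be the average of $\bar y_t$ over period $k$. We have $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. At the end of the period, therefore,
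$$\log(t_k+2)\ge\log W_{k,z,\sigma}\ge-\log(4|\mathcal Z|k^2)+\frac{\sigma\sqrt{L_k}}2\big(\hat z_k(z)-\hat y_k(z)\big)-\frac14 .$$
This holds for every $z$ and both signs, so
$$\|\hat z_k-\hat y_k\|\le\beta_k:=2\sqrt{\frac{|\mathcal Z|}{L_k}}\Big(\frac14+\log\big(4|\mathcal Z|k^2(t_k+2)\big)\Big).$$
By (2), $L_k\ge t_k^{1/4}\ge k^{1/4}$ for large $k$. Hence $\beta_k\to0$. The set $Y_k$ contains $\hat y_k$ and has diameter at most $\delta_j$. This proves the first claim with $\epsilon_k=\beta_k+\delta_j$.

By the definitions of $p_t$, $e_t$ and $X_i$,
$$\sum_{t\le t_k}r(p_t,z_t)=e_{t_k}+\sum_{i\le k}L_iX_i.$$
By (5), $X_i-c_i=\sum_Bw_B(u'_B-u_B)$. This is exactly the change in $\sum_Bu_B$ at the end of period $i$. Period lengths are constant within an epoch. So the sum of $L_i(X_i-c_i)$ over any initial run of periods of epoch $j'$ telescopes, and its norm is at most $2^{j'}N(\delta_{j'})\kappa$. Summing over $j'\le j$ and using $N(\delta_{j'})\le N(\delta_j)$ gives (6). □

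*Proof of Theorem 2.* Fix $\epsilon$ and $C$. Suppose that block $m$ meets period $k$, so that $n_{m-1}<t_k$. If $n_m>2t_k$, then
$$\frac12<\frac{\tau_m}{n_m}\le\frac{CK(2t_k)}{2t_k},$$
which is impossible for large $k$. For large $k$, every block meeting period $k$ thus has length at most $CK(2t_k)$. This is $o(L_k)$ by (2), because eventually $K(2t_k)\le4K(t_{k-1})$.

Let $V_k$ be the sum of $\tau_md(\hat q_m,Q)$ over the blocks contained in period $k$. At most two other blocks meet the period. The function $d(\cdot,Q)$ is convex and at most $\sqrt2$ on $\Delta(\mathcal Z)$, so
$$d(\hat z_k,Q)\le\frac{V_k}{L_k}+\frac{2\sqrt2\,CK(2t_k)}{L_k}.$$
Hence there is $k_0$, independent of the actions, of $Q$ and of the partition, such that
$$\epsilon_k+d(\hat z_k,Q)\le\frac{V_k}{L_k}+\frac\epsilon2\qquad(k>k_0).\tag{8}$$
Call period $k$ *good* if $k>k_0$ and $V_k\le\epsilon L_k/2$. For a good period, Proposition 1 and (8) give $c_k\in R_\epsilon(Q)$.

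Now let $t_k\le n<t_{k+1}$, with period $k$ in epoch $j$. Among the first $k$ periods, those that are not good have total length at most $t_{k_0}+(2/\epsilon)\sum_{i\le k}V_i$. Consider the vector
$$\sum_{i\le k}L_ic_i+\sum_{t_k<t\le n}r(p_t,z_t),$$
whose distance from $n\bar r_n$ is bounded by (6). Replace each $c_i$ of a period that is not good, and each of the last $n-t_k$ rewards, by a point of $R_\epsilon(Q)$. The result lies in $nR_\epsilon(Q)$. All the vectors involved lie in the convex hull of the rewards, so the replacement costs at most $\rho$ per stage. Consequently,
$$n\,d(\bar r_n,R_\epsilon(Q))\le\rho\sqrt{n+2}+2\kappa2^jN(\delta_j)+\rho L_{k+1}+\rho t_{k_0}+\frac{2\rho}\epsilon\sum_{i\le k}V_i .$$
Put $E_n=2\rho+2\kappa2^jN(\delta_j)+2\rho L_{k+1}$. By (2) and (3), $E_n=o(\varphi(n))$. Inequality (7) follows once $L_{k+1}\ge t_{k_0}$. □

*Proof of Corollary 1.* Under empirically $Q$-restricted play, the last term of (7) tends to zero for each $\epsilon$. This gives $K$-opportunism. The term vanishes when all $\hat q_m$ lie in $Q$. Taking $Q=\Delta(\mathcal Z)$ and blocks of length one gives the worst-case bound.

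For statistical opportunism, recall that $L_k\ge k^{1/4}$ eventually. By Azuma's inequality and the Borel–Cantelli lemma, the difference between $\hat z_k$ and the average of $q_t$ over period $k$ tends to zero almost surely. So (8) holds for an almost surely finite $k_0$, with $V_k$ now the sum of $d(q_t,Q)$ over the period. The rest of the preceding proof applies unchanged. □

### 4.5. Additional remarks.

The threshold $n_0$ in Theorem 2 depends on $\epsilon$. We thus obtain a rate to each $R_\epsilon(Q)$, and convergence without a rate to $R^+(Q)$.

The game is fixed throughout. Our constants $\kappa$ and $N(\delta)$ can be exponential in the numbers of actions, although they enter (7) only through $E_n$ and $n_0$. We make no claim of computational efficiency.

## 5. Limits of opportunistic approachability.

We now prove that (a) implies (b) in Theorem 1. The condition $\sqrt n=O(\varphi(n))$ is the classical regret lower bound. Take $\mathcal A=\mathcal Z=\{\pm1\}$, $r(a,z)=(z-az,-z-az)$ and $S=(-\infty,0]^2$, with the sign of the opponent's mean as the response. Against independent fair signs, every strategy has
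$$\mathbb E[n\,d(\bar r_n,S)]\ge\mathbb E\Big|\sum_{t\le n}z_t\Big|=\Omega(\sqrt n).$$
It remains to show that $K=o(\varphi)$, and we may now assume that $\varphi(n)\to\infty$.

### 5.1. Impossibility result.

In the *abstention game*, $\mathcal A=\{\pm1\}^6\cup\{\bot\}$, and $\mathcal Z$ is the set of $2\times7$ matrices with entries $\pm1$. Writing $z(a,1)$ for the matrix $z$ applied to the vector $(a,1)$, the rewards in $\mathbb R^2\times\mathbb R$ are
$$r(a,z)=\big(z(a,1),\,0\big)\quad(a\ne\bot),\qquad r(\bot,z)=(0,0,1).$$
The target is $S=\{(0,0,0),(0,0,1)\}$. Let $p^*(q)$ be the mixed action of least norm with $r(p,q)=0$ if one exists, and $\bot$ otherwise. This function is semialgebraic, hence piecewise continuous.

The mean matrix $M(q)=\sum_zq(z)z$ ranges over $[-1,1]^{2\times7}$. The first two coordinates of $r(p,q)$ are $(1-p(\bot))M(q)(x,x',1)$. Here $(x,x')\in[-1,1]^4\times[-1,1]^2$ is the agent's mean action given that it does not abstain.

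**Theorem 3.** *Let $K$ and $\varphi$ be gauges with $\varphi(n)\to\infty$. If the abstention game has a $K$-opportunistic strategy with worst-case error $O(\varphi)$, then $K=o(\varphi)$.*

The proof constructs a convex set $Q$ near which the response never abstains. It then shows that a $Q$-restricted opponent can force the agent either to abstain frequently or to incur an error that is a large multiple of $K$. The multiple comes from the following lemma, proved in Appendix B.

**Lemma 3.** *For every $D>0$ and all sufficiently large $N$, there are vectors $b_i,x_j\in[-1,1]^4$, indexed by $-N\le i,j\le N$, such that*
$$\langle b_i,x_j\rangle\ge D/N\quad(i>j),\qquad\langle b_i,x_j\rangle\le-D/N\quad(i\le j).$$

### 5.2. Proof of Theorem 3.

Suppose that the expected worst-case error is at most $C\varphi(n)$ for all $n$. Suppose also, for a contradiction, that $K(n)\ge c\varphi(n)$ for some $c>0$ and infinitely many $n$. Then $K(n)\to\infty$. Apply Lemma 3 with $D=96C/c$ and an even $N\ge D$. Put
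$$\alpha=D/N,\qquad\gamma=\alpha/(32N),\qquad T=N^2/2,\qquad v_i=(-i/N,\,1).$$

**Step 1: The restriction set.** For $|i|\le N$ and $\sigma=\pm1$, define matrices in $[-1,1]^{2\times7}$ by
$$M_i(x,x',1)=\langle b_i,x\rangle v_i+\gamma x',\qquad M_{i,\sigma}(x,x',1)=\sigma\alpha v_i+\gamma x'.$$
Let $Q$ be the compact convex set of all $q$ for which $M(q)$ lies in the convex hull of the matrices $(M_i+M_{i,\sigma})/2$. We claim that $R^+(Q)=\{0\}$.

Fix a unit vector $\lambda\in\mathbb R^2$. The sequence $\langle\lambda,v_i\rangle$ is monotone in $i$. So there are $s=\pm1$ and $|j|\le N$ such that $s\langle\lambda,v_i\rangle$ is nonnegative for $i\le j$ and nonpositive for $i>j$. Take $x=sx_j$ and $x'=-\lambda$. By Lemma 3, for all $i$ and $\sigma$,
$$\Big\langle\lambda,\tfrac12(M_i+M_{i,\sigma})(x,x',1)\Big\rangle=\tfrac12\,s\langle\lambda,v_i\rangle\big(\langle b_i,x_j\rangle+s\sigma\alpha\big)-\gamma\le-\gamma.$$
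The same inequality holds for $M(q)$ whenever $q\in Q$.

Hence there is $\epsilon>0$ such that, if $d(q,Q)\le\epsilon$, every linear functional has a nonpositive minimum on the compact convex set $\{M(q)(x,x',1):(x,x')\in[-1,1]^6\}$. That set then contains $0$. Thus $r^*(q)=0$ near $Q$, which proves the claim.

**Step 2: The opponent.** Time is divided into episodes. An episode starting at stage $s+1$ has $T$ blocks of length $2h$, where $h=\lceil K(s+1)\rceil$. This deterministic partition is $K$-bounded, and its block lengths tend to infinity.

In each episode the opponent draws fresh independent fair signs $\sigma_1,\dots,\sigma_T$. Let $I_0=0$. Call block $k$ of the episode *active* if $|I_{k-1}|<N$. Set $I_k=I_{k-1}+\sigma_k$ if it is active, and $I_k=I_{k-1}$ otherwise.

Write $i=I_{k-1}$. In the first half of block $k$, the opponent samples actions independently with mean matrix $M_i$. In the second half, it samples with mean matrix $M_{i,\sigma_k}$. The conditional laws of this process, given past actions, define a strategy of the opponent.

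Condition on all the signs. The actions are then independent, and the conditional mean $\mu_m$ of each block frequency $\hat q_m$ lies in $Q$. The quantity $\sum_{m\le M}\tau_m\|\hat q_m-\mu_m\|$ has expectation at most $\sum_{m\le M}\sqrt{\tau_m}=o(n_M)$. Changing one action changes it by at most $\sqrt2$. By the bounded differences inequality and the Borel–Cantelli lemma, it is $o(n_M)$ almost surely.

The play is therefore almost surely empirically $Q$-restricted. By Step 1 and bounded convergence,
$$\frac1n\sum_{t\le n}\mathbb E\,p_t(\bot)\to0.\tag{9}$$

**Step 3: One episode.** We test the rewards against a martingale of directions, a device familiar from repeated games with incomplete information (Zamir [15]). Put $\lambda_k=(1,I_k/N)$. This is a martingale with $\|\lambda_k\|\le\sqrt2$. Since $\mathbb EI_k^2\le T=N^2/2$, each block is active with probability at least $1/2$.

Let $g_t$ denote the first two coordinates of $r(p_t,z_t)$. If $t$ lies in the first half of block $k$, then $\sigma_k,\dots,\sigma_T$ are independent of the earlier signs and of the play through stage $t$. Also $\langle\lambda_{k-1},v_{I_{k-1}}\rangle=0$. Hence
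$$\mathbb E\langle\lambda_T,g_t\rangle=\mathbb E\langle\lambda_{k-1},g_t\rangle\ge-2\gamma.$$
If $t$ lies in the second half, the same independence holds for $\sigma_{k+1},\dots,\sigma_T$. The quantity $\sigma_k\langle\lambda_k,v_{I_{k-1}}\rangle$ equals $1/N$ if the block is active, and $0$ otherwise. Hence
$$\mathbb E\langle\lambda_T,g_t\rangle=\mathbb E\langle\lambda_k,g_t\rangle\ge\frac\alpha N\Big(\frac12-\mathbb E\,p_t(\bot)\Big)-2\gamma.$$
Let $A$ be the expected number of abstentions in the episode. Summing over its stages, and using $\alpha/N=D/(2T)$, gives
$$\mathbb E\Big\langle\lambda_T,\sum_tg_t\Big\rangle\ge\frac\alpha N\Big(\frac{hT}2-A\Big)-4\gamma hT=\frac D{2T}\Big(\frac{3hT}8-A\Big).\tag{10}$$

**Step 4: The contradiction.** Take $n$ with $K(n)\ge c\varphi(n)$, and an episode contained in $(n,2n]$. Then $h\ge c\varphi(n)$. The first two coordinates vanish on $\operatorname{conv}S$. Applying the worst-case guarantee at both ends of the episode, we bound the left side of (10) by
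$$2\sqrt2\,C\varphi(2n)\le6C\varphi(n)\le Dh/16.$$
It follows that $A\ge hT/4$, which is one eighth of the length of the episode.

Episodes starting by time $2n$ have length $o(n)$. For large $n$, those contained in $(n,2n]$ therefore cover at least $n/2$ stages. So the average in (9) at time $2n$ is at least $1/32$ for infinitely many $n$, a contradiction. This proves Theorem 3 and completes the proof of Theorem 1. □

### 5.3. The need for a gauge.

Corollary 1 applies to every gauge $K$, for instance with $\varphi(n)=\sqrt{n\max\{K(n),1\}}$. However, the strategy must depend on $K$, even if no rate is required.

**Proposition 2.** *In the game of Example 1, no strategy is empirically opportunistic with respect to all partitions with $\tau_m/n_m\to0$.*

*Proof.* Suppose that such a strategy exists. Taking $Q=\Delta(\mathcal Z)$ shows that the first coordinate of $\bar r_n$ tends to zero almost surely against every fixed sequence of actions.

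Fix a nonempty initial segment of actions and an integer $j$. Continue with blocks, where the block starting after time $s$ consists of $\lceil s/j\rceil$ zeros followed by as many ones. Over a run, the increase in the second cumulative coordinate equals the absolute change in the first. This is $o(s)$, hence negligible relative to the length of the run. So the second coordinate of $\bar r_n$ tends to zero, almost surely and in mean. Stop at the end of a block at which its mean is below $1/4$, and repeat the construction with $j+1$.

The resulting sequence has $\hat q_m=1/2$ for all but the initial segment, and $\tau_m/n_m\to0$. Opportunism requires $\bar r_n\to(0,1/2)$ almost surely, and hence in mean. This contradicts the choice of the stopping points. □

## 6. Constrained regret minimization.

In the problem of Mannor et al. [9], the agent has a scalar utility $u$ and a vector cost $c$. The average cost must approach a closed convex set $\Gamma$. Assume that for each $q$ the program
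$$u^*_\Gamma(q)=\max\{u(p,q):c(p,q)\in\Gamma\}$$
is feasible. Let $p^*(q)$ be a maximizer, take $r=(u,c)$ and $S=\mathbb R\times\Gamma$, and write $\bar r_n=(\bar u_n,\bar c_n)$.

**Corollary 2.** *Under condition (b), the reserve algorithm satisfies $n\,d(\bar c_n,\Gamma)\le\rho\sqrt n+o(\varphi(n))$ for every sequence of actions. If $u^*_\Gamma$ is continuous, then for every sequence*
$$\bar u_n-\frac1n\sum_{k:\,t_k\le n}L_k\,u^*_\Gamma(\hat z_k)\to0.$$
*In that case, $\bar u_n\to u^*_\Gamma(q_0)$ whenever the play is empirically $\{q_0\}$-restricted with respect to a $K$-bounded partition.*

*Proof.* The first and last claims follow from Corollary 1. By uniform continuity and Proposition 1, the utility coordinate of the vector $c_k$ from §4.2 differs from $u^*_\Gamma(\hat z_k)$ by $o(1)$. The second claim then follows from (6), since the unfinished period has length $o(n)$. □

The benchmark here may use a different constrained optimum in every period. No strict feasibility is assumed, so equality constraints are allowed.

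## 7. Conclusion and future work.

In a fixed finite game, opportunism for blocks of length $o(\sqrt n)$ costs nothing to first order relative to Blackwell's bound. For longer blocks, the cumulative worst-case error must in general exceed the block length by a diverging factor, and that factor may diverge arbitrarily slowly.

Two questions remain open. The first is whether the guarantee can be obtained with constants and running time polynomial in the size of the game. The second is whether, for a given $\varphi$, a single strategy with worst-case error $O(\varphi)$ can be $K$-opportunistic for all $K=o(\varphi)$ at once.

## Appendix A. Proof of Lemma 1.

We first show that $\operatorname{val}$ agrees at each matrix with one of finitely many differences of sublinear functions. We then patch these functions together.

**Step 1: Fixed supports.** Let $I$ and $J$ be nonempty sets of rows and columns, and let $\mathbf 1$ denote an all-ones vector. Let $T_I$ be the symmetric map of $\mathbb R^I$ that fixes $\mathbf 1$ and multiplies $\mathbf 1^\perp$ by $2\sqrt{|I|}$. Define $T_J$ in the same way. With $\|\cdot\|_*$ denoting the nuclear norm, put
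$$f^\pm_{IJ}(A)=\min_{s\in\mathbb R}\Big\{\big\|T_IA_{IJ}T_J-s\mathbf 1\mathbf 1^\top\big\|_*\pm\frac s2\Big\}.$$
These functions are finite because $\|\mathbf 1\mathbf 1^\top\|_*\ge1$. They are sublinear, being partial minima of sublinear functions of $(A,s)$.

Suppose that $I$ and $J$ are the supports of optimal strategies $p$ and $q$ for $A$, and let $v=\operatorname{val}A$. Regard $p$ and $q$ as vectors in $\mathbb R^I$ and $\mathbb R^J$. Complementary slackness gives $A_{IJ}q=v\mathbf 1$ and $p^\top A_{IJ}=v\mathbf 1^\top$. Hence the matrix
$$M=T_IA_{IJ}T_J-v\mathbf 1\mathbf 1^\top=T_I(A_{IJ}-v\mathbf 1\mathbf 1^\top)T_J$$
has left null vector $T_I^{-1}p$ and right null vector $T_J^{-1}q$. Let $x$ and $y$ be these vectors scaled to unit length.

The component of $T_I^{-1}p$ along $\mathbf 1$ has norm $|I|^{-1/2}$, and its orthogonal component has norm at most $|I|^{-1/2}/2$. So the angle between $x$ and $\mathbf 1$ has cosine at least $2/\sqrt5$ and sine at most $1/\sqrt5$. The same holds for $y$.

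Let $M=U\Sigma V^\top$ be a compact singular value decomposition, with $UV^\top=0$ if $M=0$. Since $U^\top x=0$ and $V^\top y=0$,
$$|\mathbf 1^\top UV^\top\mathbf 1|\le\tfrac15\sqrt{|I||J|},\qquad(\mathbf 1^\top x)(y^\top\mathbf 1)\ge\tfrac45\sqrt{|I||J|}.$$
The matrices $UV^\top\pm xy^\top$ have operator norm one, and their inner product with $M$ is $\|M\|_*$. Duality of the operator and nuclear norms gives
$$\|M+s\mathbf 1\mathbf 1^\top\|_*\ge\|M\|_*+\tfrac35|s|\qquad(s\in\mathbb R).$$
As $3/5>1/2$, both minima defining $f^\pm_{IJ}(A)$ are attained at $s=v$. Therefore $f^+_{IJ}(A)-f^-_{IJ}(A)=\operatorname{val}A$.

**Step 2: Patching.** This step is the mixing lemma of Veselý and Zajíček [13]. We include the argument to keep track of homogeneity. Index the pairs $(I,J)$ by $i$, let $g_i=f_i^+-f_i^-$, and put
$$h_{ij}=\max\{f_i^++f_j^-,\ f_i^-+f_j^+\},\qquad\psi=\sum_{i,j}h_{ij}.$$
Each $h_{ij}$ is sublinear, and $\min\{g_i,g_j\}+h_{ij}=f_i^++f_j^+$. Hence $\min\{g_i,g_j\}+\psi$ is convex for all $i$ and $j$.

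The function $\chi=\operatorname{val}+\psi$ is continuous and positively homogeneous. To prove that it is convex, restrict all functions to a line and fix a point $t$ on it. By Step 1 and finiteness, there are indices $i,j$ and sequences $a_k\uparrow t$ and $b_k\downarrow t$ with $\operatorname{val}(a_k)=g_i(a_k)$ and $\operatorname{val}(b_k)=g_j(b_k)$. By continuity, $g_i(t)=g_j(t)=\operatorname{val}(t)$. The convex function $\min\{g_i,g_j\}+\psi$ thus equals $\chi$ at $t$, and is at most $\chi$ at $a_k$ and $b_k$. So $\chi(t)$ lies on or below the chord of $\chi$ over $[a_k,b_k]$.

If $\chi$ were not convex on the line, then on some interval $\chi$ minus its chord would have a positive maximum. At the rightmost maximizer $t$, the value $\chi(t)$ lies strictly above every sufficiently short chord that straddles $t$. This contradicts the previous paragraph. □

## Appendix B. Proof of Lemma 3.

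The construction repeatedly adds a small, fast spiral to a curve. This idea goes back to Nash [11]. Closely related constructions give the rough vertical curves in the Heisenberg group of Kozhevnikov [6] and Antonelli and Young [1].

Consider smooth maps $H:[-2,2]\to\mathbb R$ and $\zeta:[-2,2]\to\mathbb R^2$ with $|H|<1$ and $\|\zeta\|<1$. Put
$$F(s,t)=H(s)-H(t)+\det(\zeta(s),\zeta(t)),\qquad G(s,t)=\frac{F(s,t)}{s-t}.$$
The function $G$ extends continuously to the diagonal. Call $(H,\zeta)$ *admissible* if $G>0$ on $[-2,2]^2$, and let $g=\min_tG(t,t)$. The pair $H(t)=t/4$, $\zeta=0$ is admissible.

We show that any admissible pair can be replaced by one with $g$ larger by a factor of at least $3/2$. For large $\omega$, let $w(t)=(\sin\omega t,\cos\omega t)$ and $\theta=\sqrt{g/\omega}$, and set
$$\tilde\zeta=\zeta+\theta w,\qquad\tilde H=H+\theta\det(\zeta,w).$$
The strict bounds on $|H|$ and $\|\zeta\|$ persist for large $\omega$. Expanding the determinants gives
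$$\tilde G(s,t)=G(s,t)+\theta\det\Big(\frac{\zeta(s)-\zeta(t)}{s-t},\,w(s)+w(t)\Big)+g\,\frac{\sin\omega(s-t)}{\omega(s-t)}.$$
The middle term tends to zero uniformly as $\omega\to\infty$.

Choose $\eta>0$ so that $G\ge g/2$ when $|s-t|\le\eta$. Since $(\sin x)/x\ge-1/3$, we have $\tilde G\ge g/6-o(1)$ in that region. Outside it, the last term also tends to zero uniformly. So the new pair is admissible for large $\omega$. On the diagonal, $\tilde G\ge2g-o(1)\ge3g/2$.

After finitely many steps we obtain an admissible pair with $g>2D$. Then $|F(s,t)|\ge2D|s-t|$ in a neighborhood of the diagonal, and $|F|$ is bounded away from zero outside it. For all large $N$, therefore, $|s-t|\ge1/(2N)$ implies $|F(s,t)|\ge D/N$. Moreover, $F(s,t)$ has the sign of $s-t$.

Let $s_i=i/N$ and $t_j=(j+\frac12)/N$, and define
$$b_i=\big(H(s_i),\,-1,\,\zeta_1(s_i),\,-\zeta_2(s_i)\big),\qquad x_j=\big(1,\,H(t_j),\,\zeta_2(t_j),\,\zeta_1(t_j)\big).$$
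Then $\langle b_i,x_j\rangle=F(s_i,t_j)$. We have $|s_i-t_j|\ge1/(2N)$, and $s_i>t_j$ exactly when $i>j$. □
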